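\documentclass[a4paper]{article}
\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{braket}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\umax}{u_{\max}}
\newcommand{\omin}{\underline{\omega}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sgn}{sgn}

\title{Minimal-time identification of an open qubit with bounded pulses\\ under large frequency uncertainty}
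\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how long it takes to identify an open qubit when the pulse amplitude is bounded by $\umax$ and the frequency is only known to lie in an interval of width $W$. We first prove an integral constraint of Bode type. For every adaptive sequence of pulses and population measurements, the relative entropy between the undriven and driven records, integrated over the frequency, is at most $\pi\kappa^2/4$ times the pulse energy. Here $\kappa$ is the control gain, and the relaxation and dephasing rates are arbitrary.

We then let $W\to\infty$, for a band of at most one octave, with the amplitude, the accuracy and the range of the other parameters fixed, and with ideal instantaneous preparation and readout. When $W$ is small compared with the frequency itself, the minimal time needed to identify all four parameters with error probability $\delta$ is $(1+o(1))\,\pi W\log(1/\delta)/(2\kappa^2\umax^2)$. A design made of $m$ fixed configurations needs a time of order at least $W^{1+2/m}$. Finally, we let a noiseless quantum computer generate the drive. If the qubit is always prepared in its ground state, the time above is divided by exactly $\pi^2/4$. If the excited state can also be prepared, the minimal time drops to $W^{2/3}$, up to logarithmic factors, at fixed nonzero decoherence rates.
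\end{abstract}

\section{Introduction}

The control of a quantum device relies on a model, and this model has to be measured on the device. For a new qubit, the first task is to find its frequency. The available drive is usually much weaker than the uncertainty on that frequency. A pulse then has almost no effect unless it happens to be near resonance, and precise methods such as Ramsey interferometry cannot start before a search has been completed. The same search limits the spectroscopy of narrow clock transitions, for which several scanning strategies have been designed and compared \cite{Chen,Vybornyi}.

Aloui, Beschastnyi and Sacchelli \cite{ABS} study the joint identification of the frequency, control gain, relaxation rate and dephasing rate of a qubit. They recover these four parameters from four configurations in the limit of infinitely strong pulses, and they bound the bias caused by a large but finite amplitude. Their aims are to keep the experimental cost low and to understand the effect of the amplitude bound. They also note that removing ambiguities may be slow when the prior range is large. The smallest cost that any protocol can reach is left open.

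Lower bounds are known for a neighbouring problem: detecting an oscillating field of unknown frequency with a sensor that is already calibrated and can be rotated instantaneously. Polloreno et al.\ \cite{Polloreno} bound the Fisher information integrated over the signal frequency. Allen et al.\ \cite{Allen} show that, with a quantum computer and no noise, the optimal time grows as the square root of the bandwidth; see also \cite{PS,Bond}, and \cite{BH} for signals of finite coherence time. A single qubit achieves a similar speedup over a finite list of frequencies \cite{CCLZ,Liu}. Bounds linear in the bandwidth are proved in \cite{Allen,Bond}, up to constants, for restricted classes of protocols. In identification, instantaneous rotations are not available, and the answer turns out to be different.

The present work has two objectives. The first is to find the minimal time in the model of \cite{ABS}, over all adaptive protocols and with its exact constant. We do so for a prior interval that is wide compared with the drive and the linewidth, and narrow compared with the frequency. The main tool is an inequality in the spirit of Bode's sensitivity integral \cite{Bode}: a pulse of given energy has a limited amount of information to distribute over the frequency axis. For one pulse on a closed qubit, this is the trace formula of inverse scattering, which is used in magnetic resonance to design pulses of minimal energy \cite{Epstein}. We show that it survives relaxation, dephasing and feedback with the same constant, once it is stated in terms of relative entropy. The resulting minimal time does not depend on the decoherence rates.

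The second objective is to decide whether a quantum controller can do better. The answer depends on an assumption that \cite{ABS} makes for convenience, namely that the qubit can be initialized in its excited state. Without it, no quantum algorithm improves on the Landau--Zener formula \cite{Zener}. With it, the time drops from $W$ to $W^{2/3}$ up to logarithms, although the qubit decoheres at a fixed rate, and this exponent is optimal. The excited state matters because it supplies the inverse of the operation obtained from the ground state. Tang and Wright \cite{TW} proved, in a query model, that generic amplitude amplification needs such inverses. Regev and Schiff \cite{RS} proved that a constant oracle failure rate destroys the Grover speedup; here we avoid that obstruction by driving off resonance.

Section~\ref{S:setting} describes the model and states the results. The integral constraint is proved in Section~\ref{S:integral}. Section~\ref{S:lower} derives the lower bounds on time, and Section~\ref{S:upper} gives a matching protocol. Quantum controllers are treated in Section~\ref{S:quantum}.

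\section{Setting}\label{S:setting}

\subsection{Dynamics}

We use the model and sign conventions of \cite{ABS}. Let $\ket0$ be the ground state and $\ket1$ the excited state. Set $E_j=\ket j\bra j$, $\sigma=\ket0\bra1$, $Z=E_0-E_1$ and $X=\sigma+\sigma^*$. With $\mathcal D[A]\rho=A\rho A^*-\frac12\{A^*A,\rho\}$, the state obeys
\begin{equation}\label{E:master}
\dot\rho=-i[H_u,\rho]+\gamma_1\mathcal D[\sigma]\rho+\gamma_2\mathcal D[Z]\rho,
\qquad H_u=\frac\omega2Z+\frac{\kappa u(t)}2X .
\end{equation}
The control $u$ is real and measurable, with $|u|\le\umax$. The unknown is $\theta=(\omega,\kappa,\gamma_1,\gamma_2)$. We write
$$
g(t)=\frac{\kappa u(t)}2,\qquad \bar g=\frac{\kappa\umax}2,\qquad \Gamma=\frac{\gamma_1}2+2\gamma_2 .
$$

\begin{assumption}\label{A:box}
The parameter lies in $\Theta=I\times\Theta'$. Here $I=[\omin,\omin+W]$ with $0<W\le\omin$, and $\Theta'$ is a compact subset of $(0,\infty)^3$. An accuracy $\eps>0$ is given. Asymptotic statements refer to $W\to\infty$ with $\Theta'$, $\umax$ and $\eps$ fixed, and implied constants may depend on these three.
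\end{assumption}

No relation is imposed between the drive strength $\bar g$ and the rates $\gamma_1,\gamma_2$.

\subsection{Protocols and their cost}

A \emph{shot} prepares $\ket0$ or $\ket1$, applies a control for some duration $\tau$, and measures $E_1$. A \emph{protocol} performs a bounded number of shots, each chosen from the earlier outcomes and a random seed, and may then return an estimate $\hat\theta$. It has \emph{deadline} $T$ if the durations always add up to at most $T$. Preparation and measurement are perfect and take no time. Since shots can be arbitrarily short, this includes frequent monitoring with feedback.

An estimate is \emph{accurate} if each of its four coordinates is within $\eps$ of the true value. Our lower bounds concern an easier task. The values $(\kappa,\gamma_1,\gamma_2)$ are known, $\omega$ is uniformly distributed in $I$, and $\bar\delta$ denotes the probability of not returning an $\hat\omega$ with $|\hat\omega-\omega|\le\eps$.

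For fixed $(\kappa,\gamma_1,\gamma_2)$, let $\Prob_\omega$ be the law of the record, which consists of the seed and the outcomes. Let $\Prob_*$ be its law when the drive is disconnected, that is, when $\kappa$ is replaced by $0$. The law $\Prob_*$ does not depend on $\omega$. We denote relative entropy by $\KL$.

We also consider protocols with a \emph{quantum controller}. This is a noiseless quantum system of any finite dimension, which keeps its state from one shot to the next. During a shot, $u(t)X$ is replaced in \eqref{E:master} by $X\otimes U(t)$, where $U(t)$ is a Hermitian operator on the controller with $\|U(t)\|\le\umax$. Between shots, any operation or measurement with finitely many outcomes may be applied to the controller at no cost. The initial qubit state, the duration and the function $U$ are chosen from the classical record. Protocols are classical unless stated otherwise.

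\subsection{Main results}

The first result is not asymptotic and does not use Assumption~\ref{A:box}.

\begin{theorem}\label{T:integral}
For all $\kappa,\gamma_1,\gamma_2\ge0$ and every protocol,
$$
\int_0^\infty \KL(\Prob_*\|\Prob_\omega)\diff\omega\le\frac{\pi\kappa^2}4\,\E_*\!\int u(t)^2\diff t,
$$
where the last integral runs over all shots. For $\kappa>0$, the constant cannot be lowered, whatever $\gamma_1$ and $\gamma_2$ are.
\end{theorem}

Our main result says that the optimal identification time is asymptotically exponentially distributed, with mean
$$
T_0(\kappa)=\frac{\pi W}{2\kappa^2\umax^2}=\frac{\pi W}{8\bar g^2}.
$$

\begin{theorem}\label{T:main}
Under Assumption~\ref{A:box}, the following hold for every fixed $\alpha>0$.
\begin{enumerate}
\item[(i)] There is a protocol that returns an accurate estimate by time $\alpha T_0(\kappa)$ with probability at least $1-e^{-\alpha}-o(1)$, uniformly in $\theta\in\Theta$. It only prepares $\ket0$, and its choice of shots depends only on $\Theta$, $\umax$ and $\eps$.
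\item[(ii)] If $W/\omin\to0$, every protocol with deadline $\alpha T_0(\kappa)$ has $\bar\delta\ge e^{-\alpha}-o(1)$. Without this condition, $\bar\delta\ge e^{-\pi^2\alpha/8}-o(1)$.
\end{enumerate}
\end{theorem}

Let $\underline\kappa$ be the smallest gain in $\Theta'$ and fix $\delta\in(0,1)$. When $W/\omin\to0$, the shortest deadline that guarantees an accurate estimate with probability $1-\delta$ throughout $\Theta$ is therefore
$$
(1+o(1))\,\frac{\pi W}{2\underline\kappa^2\umax^2}\,\log\frac1\delta .
$$
For the other bands of Assumption~\ref{A:box}, this formula is correct within a factor $\pi^2/8<1.24$.

A \emph{design with $m$ configurations} consists of $m$ shots fixed in advance, each repeated a prescribed number of times. The protocol of \cite{ABS} is such a design with $m=4$. In our regime, using few configurations is expensive.

\begin{proposition}\label{P:design}
Fix $m$. Under Assumption~\ref{A:box}, suppose that a design with $m$ configurations estimates $\omega$ within $\eps$ with probability at least $2/3$ for every $\omega\in I$. Then, for large $W$, its duration is at least $c_mW^{1+2/m}$, where $c_m>0$.
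\end{proposition}

The last result describes what a quantum controller adds.

\begin{theorem}\label{T:quantum}
Under Assumption~\ref{A:box}, consider protocols with a quantum controller.
\begin{enumerate}
\item[(i)] Suppose that only $\ket0$ is prepared, and set $T_1(\kappa)=(4/\pi^2)T_0(\kappa)$. Then Theorem~\ref{T:main}(i) holds with $T_1$ in place of $T_0$, and every protocol with deadline $\alpha T_1(\kappa)$ has $\bar\delta\ge e^{-\alpha}-o(1)$.
\item[(ii)] If both $\ket0$ and $\ket1$ can be prepared, a deadline $O(W^{2/3}\log^7W)$ suffices to return an accurate estimate with probability at least $2/3$ for every $\theta\in\Theta$.
\item[(iii)] Even with both preparations, for large $W$, every protocol with deadline $\gamma_2^{1/3}W^{2/3}/(5\kappa^2\umax^2)$ has $\bar\delta\ge1/2$.
\end{enumerate}
\end{theorem}

\begin{remark}
All the lower bounds remain valid if preparation and readout take time, or if the outcomes are flipped with known probabilities, since a protocol can simulate these defects. The upper bounds use short shots and rely on the idealization.
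\end{remark}

\section{An integral constraint on information}\label{S:integral}

The outcome probabilities of \eqref{E:master} are in general unbounded in both half-planes of complex $\omega$. We bound them from below by an average over the decay time of the undriven qubit. Each term of this average is a product of amplitudes to which complex analysis applies.

\subsection{Amplitudes between jumps}

Let $g$ be a real step function on $[0,\tau]$. For $J=[t_0,t_1]\subset[0,\tau]$ and $z\in\C$, solve
\begin{equation}\label{E:ab}
\dot a=-gb,\qquad \dot b=-zb+ga,\qquad b(t_0)=0,
\end{equation}
with $a(t_0)=1$. Set $f_J(z)=a(t_1)$ and $\ell_J=-\log|f_J|^2$. The function $f_J$ is entire, and $\ell_J(\bar z)=\ell_J(z)$.

We use the Poisson--Jensen inequality \cite[Chapter II]{Garnett}. If $f\not\equiv0$ is entire and bounded on $\{\re z\ge x\}$, then $\ell=-\log|f|^2$ satisfies
\begin{equation}\label{E:poisson}
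\frac1\pi\int_\R\frac{y\,\ell(x+i\omega)}{y^2+(\omega-\omega_0)^2}\diff\omega\le\ell(x+y+i\omega_0)
\qquad(y>0,\ \omega_0\in\R).
\end{equation}

\begin{lemma}\label{L:trace}
Let $x\in\R$. Then $f_J$ is bounded on $\{\re z\ge x\}$, and $\ell_J(x+i\omega)\ge-C/(1+\omega^2)$ with $C$ independent of $J$. Moreover,
$$
\int_\R\ell_J(x+i\omega)\diff\omega\le2\pi\int_Jg^2 .
$$
\end{lemma}

The case $x=0$ is the classical trace formula with the bound states dropped. We will need negative values of $x$ as well.

\begin{proof}
Consider an interval of length $h\le\tau$ on which $g$ is constant. The matrix of \eqref{E:ab} has eigenvalues $\lambda_+=-g^2/z+O(|z|^{-3})$ and $\lambda_-=-z-\lambda_+$. As $|z|\to\infty$ with $\re z\ge x$, the factor $e^{h\lambda_-}$ stays bounded, and the propagator equals
$$
\begin{pmatrix}1-g^2h/z+O(|z|^{-2})&O(|z|^{-1})\\ O(|z|^{-1})&O(1)\end{pmatrix}.
$$
Multiplying a bounded number of such matrices gives, uniformly in $J$,
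$$
f_J(z)=1-\frac1z\int_Jg^2+O(|z|^{-2}),
\qquad
\ell_J(z)=2\re\frac1z\int_Jg^2+O(|z|^{-2}).
$$
This proves the first two claims. It also shows that $\ell_J$ is integrable on the line $\re z=x$, where its only singularities are logarithmic. Multiply \eqref{E:poisson} by $\pi y$, take $\omega_0=0$, and let $y\to\infty$. Dominated convergence gives the last claim.
\end{proof}

\subsection{From amplitudes to relative entropy}

Fix a shot whose control is a step function. Let $p_\omega$ and $p_*$ be the laws of its outcome with and without drive, and set $D(\omega)=\KL(p_*\|p_\omega)$.

Let $S$ be an exponential variable of rate $\gamma_1$ if the shot starts from $\ket1$, and let $S=0$ otherwise. Then $p_*$ is the law of $\xi=\ind_{S>\tau}$. Put $J_1=[0,S\wedge\tau]$ and $J_0=[S\wedge\tau,\tau]$.

\begin{lemma}\label{L:shot}
For every real $\omega$,
$$
0\le D(\omega)\le\bar D(\omega):=\E\big[\ell_{J_1}(\Gamma-\gamma_1+i\omega)+\ell_{J_0}(\Gamma+i\omega)\big].
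$$
\end{lemma}

\begin{proof}
We use the expansion in quantum jumps \cite{BP}, with a choice of jump operators that follows the undriven qubit. Since $\mathcal D[Z]=4\mathcal D[E_0]=4\mathcal D[E_1]$, for either $j\in\{0,1\}$ we can write \eqref{E:master} as $\dot\rho=G_j\rho+\rho G_j^*+\mathcal J_j\rho$, with
$$
G_j=-iH_u-\frac{\gamma_1}2E_1-2\gamma_2E_{1-j},
\qquad
\mathcal J_j\rho=\gamma_1\sigma\rho\sigma^*+4\gamma_2E_{1-j}\rho E_{1-j}.
$$
Let $K^j_{t,s}$ be the propagator of $G_j$, and $\Phi_{t,s}$ that of \eqref{E:master}. Duhamel's formula reads
\begin{equation}\label{E:duhamel}
\Phi_{t,s}\rho=K^j_{t,s}\rho K^{j*}_{t,s}+\int_s^t\Phi_{t,r}\mathcal J_j\big(K^j_{r,s}\rho K^{j*}_{r,s}\big)\diff r ,
\end{equation}
and each term is positive when $\rho\ge0$. We have
$$
G_0=-\frac{i\omega}2-(\Gamma-i\omega)E_1-igX,
\qquad
G_1=\frac{i\omega-\gamma_1}2-(\Gamma-\gamma_1+i\omega)E_0-igX .
$$
Comparison with \eqref{E:ab} shows that, up to phases,
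$$
\bra0K^0_{t,s}\ket0=f_{[s,t]}(\Gamma-i\omega),
\qquad
\bra1K^1_{t,0}\ket1=e^{-\gamma_1t/2}f_{[0,t]}(\Gamma-\gamma_1+i\omega).
$$

For a shot from $\ket0$, formula \eqref{E:duhamel} with $j=0$ gives $p_\omega(0)\ge|\bra0K^0_{\tau,0}\ket0|^2$. For a shot from $\ket1$, use it with $j=1$ and keep only the relaxation part of $\mathcal J_1$. Then use it with $j=0$ after the jump. This gives
$$
p_\omega(1)\ge|\bra1K^1_{\tau,0}\ket1|^2,
\qquad
p_\omega(0)\ge\int_0^\tau\gamma_1\,|\bra0K^0_{\tau,s}\ket0|^2\,|\bra1K^1_{s,0}\ket1|^2\diff s .
$$
In both cases we have obtained
\begin{equation}\label{E:domination}
p_\omega(j)\ge\E\big[\ind_{\xi=j}|F|^2\big],
\qquad F=f_{J_0}(\Gamma-i\omega)\,f_{J_1}(\Gamma-\gamma_1+i\omega).
\end{equation}
When $p_*(j)>0$, Jensen's inequality yields $\log(p_*(j)/p_\omega(j))\le\E[-\log|F|^2\mid\xi=j]$. Averaging over $j$ with weights $p_*(j)$ proves the lemma.
\end{proof}

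We also record the behaviour of short shots. From now on, let
$$
\mathcal F_s(d)=\Big|\int_0^se^{idt}\diff t\Big|^2,
\qquad\text{so that}\qquad
\int_\R\mathcal F_s=2\pi s,\quad \mathcal F_s(d)\le\frac4{d^2}.
$$

\begin{lemma}\label{L:short}
For a shot from $\ket0$ of duration $s\le1$, uniformly in $\omega$ and in the control,
$$
p_\omega(1)=\Big|\int_0^sg(t)e^{-i\omega t}\diff t\Big|^2+O(s^3).
$$
\end{lemma}

\begin{proof}
In the frame rotating with $\omega Z/2$, the dissipators are unchanged and the Hamiltonian is $g(t)(e^{i\omega t}\sigma+e^{-i\omega t}\sigma^*)$. The generator is thus bounded uniformly in $\omega$, and the terms of order at least three in its Dyson series add up to $O(s^3)$. Among the others, only the term with two Hamiltonian factors populates $\ket1$. It gives the stated expression.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:integral}]
The function $\bar D$ is even. The lower bound in Lemma~\ref{L:trace} allows us to exchange expectation and integration. Hence
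\begin{equation}\label{E:oneshot}
\int_0^\infty D\diff\omega\le\frac12\int_\R\bar D\diff\omega\le\pi\int_0^\tau g^2 .
\end{equation}
A measurable control is an $L^2$ limit of step functions with the same amplitude bound. Along such a sequence, $p_\omega$ converges for each $\omega$. Lower semicontinuity of $\KL$ and Fatou's lemma then extend \eqref{E:oneshot} to all shots.

For a protocol, let $D_k$ be the function $D$ of the $k$-th shot. The chain rule gives
\begin{equation}\label{E:chain}
\KL(\Prob_*\|\Prob_\omega)=\E_*\sum_kD_k(\omega).
\end{equation}
The law of the shots under $\Prob_*$ does not depend on $\omega$, so integrating \eqref{E:chain} proves the inequality.

For sharpness, take a single shot from $\ket0$ with $u=\umax$ and duration $s\to0$. Then $D\ge p_\omega(1)=\bar g^2\mathcal F_s(\omega)+O(s^3)$. The integral of the right side over $[0,s^{-3/2}]$ is $(1+o(1))\pi\bar g^2s$.
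\end{proof}

\section{Bounded pulses: lower bounds on time}\label{S:lower}

\subsection{The effect of the amplitude bound}

A control of maximal energy takes only the values $\pm\umax$, and it necessarily spends part of that energy outside a narrow band. For a square wave, the fundamental frequency carries the fraction $8/\pi^2$. We show that no pulse does better, even when it acts nonlinearly.

\begin{lemma}\label{L:peak}
If $W\to\infty$ and $W/\omin\to0$, then uniformly over all shots,
$$
\int_ID\diff\omega\le(1+o(1))\,\frac8\pi\,\bar g^2\tau .
$$
\end{lemma}

\begin{proof}
As above, it suffices to treat step functions. Let $\omega_0$ be the centre of $I$. We first prove that, for $y>2\bar g$,
\begin{equation}\label{E:far}
\ell_J(y+i\omega_0)\le\bar g^2|J|\Big(\frac8{\pi^2y}+\frac4{\omega_0}+\frac{8\bar g^2}{y^3}\Big).
\end{equation}
Set $z=y+i\omega_0$ and $r=b/a$ in \eqref{E:ab}. Then $\dot r=-zr+g+gr^2$ and $\ell_J(z)=2\re\int_Jgr$. The disc $|r|\le2\bar g/y$ is invariant, so $a$ does not vanish and
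$$
\Big|r(t)-\int_{t_0}^te^{-z(t-s)}g(s)\diff s\Big|\le\frac{4\bar g^3}{y^3}.
$$
It follows that $\ell_J(z)\le Q+8\bar g^4|J|/y^3$, where
$$
Q=\iint_{J\times J}e^{-y|t-s|}e^{i\omega_0(t-s)}g(t)g(s)\diff t\diff s .
$$
Write $J_{v,h}=J\cap[v,v+h]$. The identity $e^{-y|t|}=\int_0^\infty y^2e^{-yh}(h-|t|)_+\diff h$ gives
$$
Q=\int_0^\infty y^2e^{-yh}\int_\R\Big|\int_{J_{v,h}}g(t)e^{i\omega_0t}\diff t\Big|^2\diff v\diff h .
$$
For an interval $J'$ of length at most $h$,
$$
\Big|\int_{J'}ge^{i\omega_0t}\Big|
\le\bar g\sup_\varphi\int_{J'}|\cos(\omega_0t+\varphi)|\diff t
\le\bar g\min\Big(|J'|,\ \frac2\pi|J'|+\frac2{\omega_0}\Big).
$$
The square of the right side is at most $\bar g^2|J'|(4h/\pi^2+4/\omega_0)$. Since $\int_\R|J_{v,h}|\diff v=h|J|$, we get $Q\le\bar g^2|J|(8/(\pi^2y)+4/\omega_0)$. This proves \eqref{E:far}.

Now take $y=\sqrt{W\omega_0}$, so that $y\to\infty$, $W/y\to0$ and $y/\omega_0\to0$. Because $\bar D\ge0$ on the whole line, Lemma~\ref{L:shot}, \eqref{E:poisson} and \eqref{E:far} give
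$$
\frac{y}{\pi(y^2+W^2/4)}\int_ID\diff\omega
\le\E\big[\ell_{J_1}(\Gamma-\gamma_1+y+i\omega_0)+\ell_{J_0}(\Gamma+y+i\omega_0)\big]
\le(1+o(1))\frac{8\bar g^2\tau}{\pi^2y}.
$$
The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}(ii)]
Let $\omega$ be uniform in $I$. Compare the joint law of $\omega$ and the record without drive to the joint law with drive. Without drive, the record is independent of $\omega$, so the event $|\hat\omega-\omega|\le\eps$ has probability $q\le2\eps/W$. With drive, it has probability $1-\bar\delta$. By the data processing inequality,
$$
\frac1W\int_I\KL(\Prob_*\|\Prob_\omega)\diff\omega\ge(1-q)\log\frac1{\bar\delta}+q\log q+(1-q)\log(1-q).
$$
For the deadline $\alpha T_0$, Theorem~\ref{T:integral} bounds the left side by $\pi^2\alpha/8$. If $W/\omin\to0$, Lemma~\ref{L:peak} and \eqref{E:chain} bound it by $\alpha+o(1)$. Since $q\to0$, both claims follow.
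\end{proof}

\begin{remark}
This proof only uses $\eps=o(W)$. To leading order, confining $\omega$ to a vanishing fraction of the band thus costs as much as identifying all four parameters.
\end{remark}

\subsection{Designs with few configurations}

\begin{proof}[Proof of Proposition~\ref{P:design}]
Suppose that the $j$-th shot is repeated $n_j$ times and has outcome $1$ with probability $\sin^2\varphi_j(\omega)$, where $\varphi_j\in[0,\pi/2]$. Set $v(\omega)=(\sqrt{n_j}\varphi_j(\omega))_j\in\R^m$, and let $v_*$ be the same vector without drive. The Hellinger affinity of two laws of the outcomes, with vectors $v$ and $v'$, is $\mathcal A=\prod_j\cos^{n_j}(\varphi_j-\varphi_j')$. It satisfies
$$
1-\tfrac12|v-v'|^2\le\mathcal A\le e^{-|v-v'|^2/2}.
$$

Let $T$ be the duration of the design. Since $\KL\ge-2\log\mathcal A$, Theorem~\ref{T:integral} gives $\int_I|v-v_*|^2\diff\omega\le\pi\bar g^2T$. Thus $|v(\omega)-v_*|\le\varrho:=(2\pi\bar g^2T/W)^{1/2}$ on a set of measure at least $W/2$. This set contains at least $W/(8\eps)$ frequencies at mutual distance greater than $2\eps$.

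The laws associated with two of these frequencies are at total variation distance at least $1/3$. Hence $\mathcal A\le\sqrt{8/9}$, which implies $|v-v'|\ge1/3$. Comparing volumes in $\R^m$ gives $W/(8\eps)\le(1+6\varrho)^m$, and the claim follows.
\end{proof}

\section{Adaptive identification in minimal time}\label{S:upper}

The protocol searches with short square waves. Each time it detects an excitation, it examines the neighbouring frequencies with a local test.

\subsection{A local test}

\begin{lemma}\label{L:test}
For large $W$ and every $\nu>0$, there is a test of duration $O(\log W)$ that only prepares $\ket0$ and has the following property. For every $\theta\in\Theta$, with probability at least $1-W^{-2}$, it returns either an accurate estimate or nothing, and it does return an estimate if $|\omega-\nu|\le1$.
\end{lemma}

\begin{proof}
We use shots of duration $1$ with $u=we^{-i\nu t}+\bar we^{i\nu t}$, where $w\in C^1([0,1],\C)$ and $|w|\le\umax/2$. Let $d=\omega-\nu$. In the rotating frame, the Hamiltonian is
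$$
\frac\kappa2\big(we^{idt}+\bar we^{i(\omega+\nu)t}\big)\sigma+\text{h.c.}
$$
Let $q_w(x)$, with $x=(d,\kappa,\gamma_1,\gamma_2)$, be the probability of outcome $1$ when the term at frequency $\omega+\nu$ is removed.

If two bounded generators on $[0,1]$ differ by a term whose primitive is $O(\eta)$, then their propagators differ by $O(\eta)$. This follows by integrating by parts in Duhamel's formula. For fixed $w$, we deduce that $p_\omega(1)=q_w(x)+O(1/W)$ and $q_w(x)=O(1/|d|)$. In particular, $q_w$ extends continuously to the one-point compactification of $\R\times\Theta'$, with $q_w(\infty)=0$.

The functions $q_w$ separate the points of this compact space. Indeed, for $x\ne\infty$, expanding to second order in the amplitude gives
$$
\lim_{\lambda\to0}\frac{q_{\lambda w}(x)}{\lambda^2}
=\frac{\kappa^2}2\re\iint_{0<s<t<1}e^{-\gamma_1(1-t)-(\Gamma-id)(t-s)}\,w(t)\bar w(s)\diff s\diff t .
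$$
By polarization, this form determines its kernel. The kernel is nonzero, and it determines $\kappa$, $\gamma_1$, $\Gamma$ and $d$.

Consider the pairs $(x',x)$ such that $x'\in[-1,1]\times\Theta'$ and either $x=\infty$ or $|x-x'|_\infty\ge\eps$. They form a compact set. Hence there are $w_1,\dots,w_k$ and $\eta>0$, independent of $W$ and $\nu$, such that $\max_j|q_{w_j}(x)-q_{w_j}(x')|\ge3\eta$ for all these pairs.

Repeat each of the $k$ shots $C\log W$ times, and let $\hat p_j$ be the empirical frequencies. If some $x'\in[-1,1]\times\Theta'$ satisfies $\max_j|\hat p_j-q_{w_j}(x')|\le\eta$, return it, after adding $\nu$ to its first coordinate. Otherwise return nothing.

For large $C$ and $W$, Hoeffding's inequality shows that the true $x$ satisfies $\max_j|\hat p_j-q_{w_j}(x)|\le\eta$ with probability at least $1-W^{-2}$. On this event, any returned $x'$ is within $\eps$ of $x$. If $|d|\le1$, the point $x$ itself is a candidate, so an estimate is returned.
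\end{proof}

\subsection{The search}

\begin{proof}[Proof of Theorem~\ref{T:main}(i)]
Set $s=W^{-1/2}$ and $R=W^{2/3}$. Repeat the following steps until an estimate is returned or the deadline is reached.
\begin{enumerate}
\item Draw $\nu$ uniformly in $[\omin-R,\omin+W+R]$. Perform a shot from $\ket0$ of duration $s$ with $u(t)=\umax\sgn\cos\nu t$.
\item If the outcome is $1$, run the test of Lemma~\ref{L:test} at $\nu+k$ for every integer $|k|\le R$.
\end{enumerate}

We have $\sgn\cos x=\frac2\pi\sum_{k\text{ odd}}(-1)^{(k-1)/2}k^{-1}e^{ikx}$. For large $W$, we have $\nu\ge0.9\,\omin$ and $\omega\le2\omin$, so that $|k\nu-\omega|\ge|k|W/5$ for every odd $k\ne1$. These harmonics contribute $O(1/W)$ to the integral in Lemma~\ref{L:short}. As $s/W=s^3$, we obtain
\begin{equation}\label{E:click}
p_\omega(1)=\frac{4\bar g^2}{\pi^2}\mathcal F_s(\omega-\nu)+O(s^3).
\end{equation}

Call a search shot a \emph{hit} if its outcome is $1$ and $|\omega-\nu|\le R$. By \eqref{E:click}, the probability of a hit is
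$$
\frac1{W+2R}\Big(\frac{8\bar g^2s}\pi+O\big(R^{-1}+Rs^3\big)\Big)=(1+o(1))\frac s{T_0(\kappa)} .
$$
The total probability of outcome $1$ is $O(s/W)$.

Consider the first $\lfloor(\alpha T_0-W^{5/6})/s\rfloor$ repetitions, continued for the analysis even if the protocol has stopped. They are independent, and they contain a hit with probability $1-e^{-\alpha}+o(1)$. The expected number of tests that they trigger is $O(R)$. By Markov's inequality and a union bound, with probability $1-o(1)$ these tests take a total time of at most $W^{5/6}$, and all of them behave as in Lemma~\ref{L:test}.

When both events occur, an accurate estimate is returned by time $\alpha T_0$. All the error terms are uniform over $\Theta$.
\end{proof}

\section{Quantum controllers}\label{S:quantum}

\subsection{Starting from the ground state}

The lower bound in Theorem~\ref{T:quantum}(i) is a case of a general fact about the search for an unpopulated level. Let $P$ be an orthogonal projector on a finite-dimensional space. Call a state \emph{dark} if $P\rho=0$.

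\begin{proposition}\label{P:dark}
Let a system start from a dark state and evolve on $[0,T]$ according to
$$
\dot\rho=\mathcal L_t\rho-i[\omega P+H(t),\rho],
$$
with finitely many channels applied at fixed times. A final measurement returns $\hat\omega$. Assume that:
\begin{itemize}
\item $\mathcal L_t$ is a piecewise constant Lindblad generator;
\item the channels and the semigroups generated by the $\mathcal L_t$ send dark states to dark states;
\item $H(t)$ is Hermitian and measurable, $\|H(t)\|\le\bar g$, and $(1-P)H(t)(1-P)=0$;
\item only the term $\omega P$ depends on $\omega$.
\end{itemize}
If $\omega$ is uniform in an interval of length $W$, then
$$
\sqrt{\bar\delta}\ge e^{-\pi\bar g^2T/W}-\sqrt{2\eps/W}.
$$
\end{proposition}

\begin{proof}
Let $\rho_*$ be the solution with $H=0$. It stays dark and does not depend on $\omega$. We compare it with the driven state through a two-sided master equation, as in \cite{Molmer}, which we continue to complex frequencies. For $\re z\ge0$, solve
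$$
\dot M=\mathcal L_tM-(zP+iH)M,\qquad M(0)=\rho(0),
$$
applying the same channels. Set $f(z)=\Tr M(T)$. This function extends to an entire function.

Add an auxiliary qubit and let $A=(zP+iH)\otimes E_0$. The generator $\varrho\mapsto(\mathcal L_t\otimes\mathrm{id})\varrho-A\varrho-\varrho A^*$ gives a positive evolution. Starting with four blocks equal to $\rho(0)$, we obtain
$$
\begin{pmatrix}\rho_z&M\\M^*&\rho_*\end{pmatrix}\ge0 .
$$
Here $\Tr\rho_z\le1$, and $\rho_{i\omega}$ is the driven state. Consequently $\|M\|_1\le1$, so $|f|\le1$ on the half-plane, and
\begin{equation}\label{E:CS}
|\Tr\Pi M|^2\le\Tr(\Pi\rho_z)\Tr(\Pi\rho_*)\qquad\text{for all }\Pi\ge0.
\end{equation}

We now estimate $f(y)$ for large real $y$. If a channel $\Phi$ preserves dark states, each of its Kraus operators $K$ satisfies $PK=PKP$. Hence
$$
P\Phi(M)=P\Phi(PM),\qquad \Phi(M)P=\Phi(MP)P .
$$
By differentiation, $\mathcal L_t$ satisfies the same identities. The second one shows that $MP=0$ at all times. Therefore
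$$
\Big|\frac{\mathrm d}{\mathrm dt}\Tr M\Big|=\big|\Tr\big((1-P)HPM\big)\big|\le\bar g\,\|PM\|_1 .
$$
The first one shows that the channels do not increase $\|PM\|_1$, and that between channels
$$
\frac{\mathrm d}{\mathrm dt}PM=-yPM+P\mathcal L_t(PM)-iPHM .
$$
Let $C$ bound the $\mathcal L_t$ as operators for the trace norm. For $y>C$, we get $\|PM\|_1\le\bar g/(y-C)$, and so $|f(y)|\ge1-\bar g^2T/(y-C)$.

Apply \eqref{E:poisson} with $x=\omega_0=0$, multiply by $\pi y$, and let $y\to\infty$. Monotone convergence gives
$$
\int_\R-\log|f(i\omega)|\diff\omega\le\pi\bar g^2T .
$$
The integrand is nonnegative. By Jensen's inequality, the mean of $|f(i\omega)|$ over the interval is at least $e^{-\pi\bar g^2T/W}$.

Finally, let $\Pi_\omega$ be the measurement operator of the event $|\hat\omega-\omega|\le\eps$. Applying \eqref{E:CS} to $1-\Pi_\omega$ and to $\Pi_\omega$ yields
$$
|f(i\omega)|\le\sqrt{\Tr((1-\Pi_\omega)\rho_{i\omega})}+\sqrt{\Tr(\Pi_\omega\rho_*)} .
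$$
The mean of the right side is at most $\sqrt{\bar\delta}+\sqrt{2\eps/W}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:quantum}(i)]
For the lower bound, we may fix the seed. There are then finitely many records, and finitely many times at which a shot can end. Store the record in an additional register, which controls $U(t)$ and the operations performed at these times. Relaxation, dephasing, measurement, resetting to $\ket0$ and operations on the controller all preserve dark states for $P=E_1$. Since $\omega Z/2=\omega/2-\omega E_1$, Proposition~\ref{P:dark} applies to $-\omega$. It gives the claim, because $T_1=W/(2\pi\bar g^2)$.

For the upper bound, modify the search shots of Section~\ref{S:upper}. Use one controller qubit, prepared in $\ket0$, with $U(t)=\umax(e^{i\nu t}\ket1\bra0+e^{-i\nu t}\ket0\bra1)$. The expansion of Lemma~\ref{L:short} now gives $p_\omega(1)=\bar g^2\mathcal F_s(\omega-\nu)+O(s^3)$. This is \eqref{E:click} without the factor $4/\pi^2$, and the rest of the proof is unchanged.
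\end{proof}

\begin{remark}
The number $e^{-2\pi\bar g^2T/W}$ is the Landau--Zener probability that a closed two-level system stays unexcited when a rotating drive of strength $\bar g$ is swept at speed $W/T$. A classical drive with two quadratures also removes the factor $4/\pi^2$ from \eqref{E:click}. The gain in Theorem~\ref{T:quantum}(i) therefore comes only from emulating a rotating field.
\end{remark}

\subsection{A speedup from the excited state}

We drive at many frequencies in superposition and use the phases produced by off-resonant drives. This idea comes from the sensing algorithm of Allen et al.\ \cite{Allen}, which also needs fast rotations of the sensor. Here the qubit is only reset. Preparing $\ket1$ reverses the phases, and this replaces the rotations. In the rest of the paper we write $V(t)=\kappa U(t)/2$.

\begin{proof}[Proof of Theorem~\ref{T:quantum}(ii)]
\emph{The effect of a short shot.} Consider a shot from $\ket0$ of duration $\tau\le1$, and discard its outcome. Expand as in Lemma~\ref{L:short} and trace out the qubit. The terms of order one or two that contain a dissipator, or exactly one Hamiltonian factor, vanish. The controller state therefore changes by
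\begin{equation}\label{E:channel}
\rho\mapsto\rho-G\rho-\rho G^*+B\rho B^*+O(\tau^3),
\end{equation}
where
$$
B=\int V(t)e^{-i\omega t}\diff t,\qquad
G=\iint_{s<t}e^{i\omega(t-s)}V(t)V(s)\diff s\diff t .
$$
The error is in trace norm and does not depend on the dimension of the controller. For a shot from $\ket1$, the same formula holds with $-\omega$ in place of $\omega$.

\smallskip
\emph{The pulses.} Fix a real function $\chi\not\equiv0$ with $|\chi|\le1$ and $|\chi(t)|\le Ce^{-\sqrt{|t|}}$, whose Fourier transform is supported in $[-1/8,1/8]$. One can take $\prod_{k\ge1}\sin(a_kt)/(a_kt)$, with $a_k$ proportional to $k^{-3/2}$ and $\sum a_k=1/8$. Set
$$
L=\log W,\qquad\Delta=W^{1/3}L^7,\qquad\tau=L^3/\Delta,\qquad N=\lceil W/\Delta\rceil+2 .
$$
Draw $\zeta$ uniformly in $[0,1]$, and let $\nu_j=\omin+(j-\zeta)\Delta$ for $0\le j<N$. With probability $1/2$, we have $|\omega-\nu_j|\ge\Delta/4$ for all $j$. Assume that this holds.

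The controller consists of a flag qubit and a register $\C^N$. With the time origin at the centre of the shot, use
$$
U(t)=\umax\,\chi(\Delta t)\,E_1\otimes\sum_j\cos(\nu_jt)\ket j\bra j,\qquad|t|\le\tau/2 .
$$
Then $B$ and $G$ are diagonal. Extending their integrals to the whole line changes them by less than any fixed power of $1/W$.

Let $g_j(t)=\bar g\chi(\Delta t)\cos\nu_jt$ and $\hat g_j(\lambda)=\int g_je^{-i\lambda t}\diff t$. The function $\hat g_j$ is supported within $\Delta/8$ of $\pm\nu_j$, so it vanishes near $\pm\omega$. Hence the extended $B$ is zero. By Fourier inversion, the extended $G$ equals $i\phi$, where $\phi=E_1\otimes\sum_j\phi_j\ket j\bra j$ and
$$
\phi_j=\frac1{2\pi}\int_\R\frac{|\hat g_j(\lambda)|^2}{\omega-\lambda}\diff\lambda
=\frac1{2\pi}\int_0^\infty|\hat g_j(\lambda)|^2\frac{2\omega}{\omega^2-\lambda^2}\diff\lambda .
$$
This expression is odd in $\omega$. The last integrand has constant sign, $\int g_j^2\asymp1/\Delta$, and $\omega+\lambda\asymp\omega$ on its support. Therefore
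\begin{equation}\label{E:phase}
|\phi_j|\asymp\frac1{\Delta\,|\omega-\nu_j|}.
\end{equation}
In particular, $\|\phi\|^2=O(\Delta^{-4})=O(\tau^3)$. By \eqref{E:channel}, a shot from $\ket0$ applies the unitary $e^{-i\phi}$ to the controller and a shot from $\ket1$ applies $e^{i\phi}$, each with error $O(\tau^3)$.

\smallskip
\emph{Amplification.} Choose $n=\lfloor c\Delta^2\rfloor$, with $c>0$ so small that $n|\phi_j|\le1$ for every gain in $\Theta'$. Consider the circuit that prepares the uniform superposition of the register, applies a Hadamard gate to the flag, applies $e^{-in\phi}$, and applies a second Hadamard gate to the flag. This circuit and its inverse each cost $n$ shots. By \eqref{E:phase}, it produces flag $1$ and index $j$ with probability
$$
\frac1N\sin^2\frac{n\phi_j}2\asymp\frac{\Delta^2}{N(\omega-\nu_j)^2}.
$$
Flag $1$ thus has probability $p\asymp1/N$. Given this flag, the $\nu_j$ nearest to $\omega$ appears with probability bounded below.

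After $k$ rounds of amplitude amplification \cite{BHMT}, which use the circuit or its inverse $2k+1$ times, flag $1$ has probability $\sin^2((2k+1)\arcsin\sqrt p)$. The conditional law of $j$ is unchanged. Choose $k$ uniformly among the integers in $[0,C\sqrt N]$. For large $C$, flag $1$ then has probability at least $1/4$ \cite[Lemma 2]{BBHT}.

This uses $O(n\sqrt N)=O(W^{1/2}\Delta^{3/2})$ shots. Their total error and total duration are respectively
$$
O(W^{1/2}\Delta^{3/2}\tau^3)=O(L^{-3/2}),
\qquad
O(W^{1/2}\Delta^{3/2}\tau)=O(W^{2/3}L^{13/2}).
$$
Measure $j$, and run the test of Lemma~\ref{L:test} at $\nu_j+l$ for all integers $|l|\le\Delta$. This takes time $O(\Delta L)$. The whole attempt returns an accurate estimate with probability bounded below by a positive constant. Whatever the value of $\zeta$, it returns an inaccurate one with probability $o(1)$. A bounded number of attempts proves the claim.
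\end{proof}

\subsection{Optimality of the exponent}

We follow the overlap between the driven and undriven evolutions, as in the hybrid argument for quantum search \cite{BBBV}. A filter of adjustable width $y$ gives two error terms. The first is controlled by dephasing and grows with $y$. The second is the usual hybrid term and decreases with $y$.

\begin{proof}[Proof of Theorem~\ref{T:quantum}(iii)]
Let $T$ be the deadline, so that $\bar g^2T=\gamma_2^{1/3}W^{2/3}/20$. Fix the seed. By refining the record, we may assume that the controller starts in a pure state and that each outcome of an operation between shots has a single Kraus operator. By adding an idle shot, we may assume that the duration is exactly $T$.

\smallskip
\emph{A comparison process.} Replace $g$ by $V$ in \eqref{E:ab}. Then $a$ and $b$ are vectors, and $f_J(z)$ is the operator $a(t_0)\mapsto a(t_1)$. The derivation of \eqref{E:domination} is unchanged and does not need step functions. It shows that, if the controller enters a shot in the state $\rho$, its unnormalized state after outcome $j$ is at least $\E[\ind_{\xi=j}F\rho F^*]$.

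Run the protocol without drive, and draw the decay time $S$ of each shot. The intervals $J_1$ and $J_0$ of the successive shots cut $[0,T]$ into random \emph{segments}. The controller has a normalized state $\psi(t)$, which is constant during each shot. Neither the segments nor $\psi$ depend on $\omega$.

Along this run, define $a(t)$ and $b(t)$ as follows, starting from $a(0)=\psi(0)$. On each segment, solve \eqref{E:ab} with the true $V$, restarting $b$ from zero. Use $z=\Gamma-\gamma_1+i\omega$ on the segments $J_1$ and $z=\Gamma-i\omega$ on the segments $J_0$. When a Kraus operator $A$ occurs between shots, replace $a$ by $Aa/\|A\psi\|$. By induction on the shots, every event $\mathcal B$ of the record satisfies
$$
\Prob_\omega(\mathcal B)\ge\E_*\big[\ind_{\mathcal B}\|a(T)\|^2\big].
$$

From now on, $\E$ averages over the run and over $\omega$ uniform in $I$. Set
$$
e(t)=1-\re\E\langle\psi(t),a(t)\rangle,\qquad\bar e=\sup_{t\le T}e(t).
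$$
Split the expectation according to whether the estimate is within $\eps$ of $\omega$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{E:success}
1-e(T)\le\sqrt{\bar\delta}+\sqrt{2\eps/W}.
\end{equation}

\smallskip
\emph{Loss of norm.} On a segment $J_1$, with time counted from the start of the shot,
$$
\frac{\mathrm d}{\mathrm dt}\Big[e^{-\gamma_1t}\big(\|a\|^2+\|b\|^2\big)\Big]
=-e^{-\gamma_1t}\big(\gamma_1\|a\|^2+4\gamma_2\|b\|^2\big).
$$
Integrating this identity shows that, on average over $S$, the quantity $\|a\|^2$ decreases by at least $4\gamma_2\int_{J_1}\|b\|^2$ across the segment. The same holds on $J_0$ for each $S$, because $2\Gamma\ge4\gamma_2$. Operations between shots do not increase $\E\|a\|^2$, and they preserve $\E\langle\psi,a\rangle$.

Apply these facts to the protocol stopped at time $t$. We get $\E\|a(t)\|^2+4\gamma_2\E\int_0^t\|b\|^2\le1$. Thus $\bar e\le2$, and
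\begin{equation}\label{E:loss}
\E\|a(t)-\psi(t)\|^2+4\gamma_2\,\E\int_0^t\|b\|^2\le2e(t)\le2\bar e .
\end{equation}

\smallskip
\emph{Loss of overlap.} Let $h=V\psi$, and cut the segments at time $t$. By \eqref{E:ab},
$$
e(t)=\E\sum_J\re\int_J\langle h,b\rangle .
$$
Fix a segment $J$, and write its parameter as $z=x+i\lambda$, where $\lambda=\pm\omega$ and $|x|\le\Gamma$. For $y\ge\Gamma$ and $r\in\R$, define
$$
c(r)=\int_{J\cap[r,\infty)}e^{-(y-i\lambda)(s-r)}h(s)\diff s,
\qquad\text{so that}\qquad
\dot c=(y-i\lambda)c-h\ind_J .
$$
Our inner products are antilinear in the first argument. The function $\langle c,b\rangle$ vanishes at both ends of $J$. Integrating its derivative gives
\begin{equation}\label{E:parts}
\int_J\langle h,b\rangle=\int_J\langle c,h\rangle+(y-x)\int_J\langle c,b\rangle+\int_J\langle c,V(a-\psi)\rangle .
\end{equation}
Integrating the derivative of $\|c\|^2$ gives $\re\int_J\langle c,h\rangle=y\int_\R\|c\|^2$.

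Since $J$ and $h$ do not depend on $\omega$, Plancherel's formula gives $\iint\|c\|^2\diff r\diff\omega\le\pi\bar g^2|J|/y$. Hence
$$
\E\sum_J\int_\R\|c\|^2\le\beta^2:=\frac{\pi\bar g^2T}{yW}.
$$
Sum \eqref{E:parts} over the segments and average. Using the Cauchy--Schwarz inequality, \eqref{E:loss} and $|y-x|\le2y$, we obtain
$$
\bar e\le y\beta^2+2y\beta\sqrt{\frac{\bar e}{2\gamma_2}}+\bar g\beta\sqrt{2T\bar e}.
$$

Choose $y=\bar g\sqrt{\gamma_2T}$, which exceeds $\Gamma$ for large $W$. The last two terms are then equal, and their sum is at most $\bar e/2+4\bar g^2T\beta^2$. Therefore
$$
\bar e\le\frac{2\pi\bar g^2T}W+\frac{8\pi(\bar g^2T)^{3/2}}{\gamma_2^{1/2}W}
=\frac{8\pi}{20^{3/2}}+o(1).
$$
Since $8\pi/20^{3/2}<0.29$, inequality \eqref{E:success} gives $\bar\delta\ge0.71^2>1/2$ for large $W$.
\end{proof}

\section{Conclusion}

With bounded pulses and a large uncertainty on the frequency, almost all of the identification time goes into finding the resonance. For classical protocols, the information available for this search obeys an integral constraint that neither feedback nor decoherence can relax. When the band is narrow compared with the frequency, short square waves followed by a local test attain the resulting bound with its exact constant. A noiseless quantum controller changes the order of the time only when the excited state can be prepared, and the exponent is then $2/3$.

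Several questions remain open. When $W$ is comparable with $\omin$, our classical bounds differ by the factor $\pi^2/8$. We do not know whether the exponent of Proposition~\ref{P:design} is attained, or whether the logarithms in Theorem~\ref{T:quantum}(ii) are needed. We have also kept the accuracy fixed and the readout ideal. With slow or noisy readout the lower bounds persist, but the exact minimal time is still to be found.

\end{document}
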